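# The limits of adaptive multiresolution optimization for problems with discontinuous solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MR/OPT strategy of Donat and López-Ureña minimizes a black-box function of $N$ grid values by exploiting the smoothness of the minimizer. Its authors suggest nonlinear prediction for discontinuous minimizers. We determine how much this, or any other modification, can gain. We consider objectives whose Hessian lies between $I$ and $\kappa I$, for a fixed $\kappa>1$, and count the exact function values needed in the worst case to locate the minimizer within a small distance $\epsilon$ in the discrete $L^2$ norm.

On one-dimensional grids with $N\ge\epsilon^{-2}$, a minimizer with piecewise smoothness $s$ and one jump costs $\Theta(\epsilon^{-1/s})$ values. If two jumps are allowed, with no minimal separation, the deterministic cost is $\Theta(\epsilon^{-2})$, the order of the number of unknowns used by linear prediction. The randomized cost remains $\Theta(\epsilon^{-1/s})$. We also find the exact orders for monotone minimizers and for those of bounded variation. These results rest on bounds for an arbitrary compact class of minimizers, in terms of an angular width for deterministic algorithms and of local entropy for randomized ones. Finally, for smooth minimizers and the maximum norm, the cost is $\Theta(\epsilon^{-1/s-1/(2s^2)})$, so no algorithm attains the interpolation rate uniformly in $N$.

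## 1 Introduction

Consider the problem

$$\text{Find } z_{\min}\in\mathbb R^N \text{ minimizing } F:\mathbb R^N\to\mathbb R, \tag{1}$$

where the unknowns are values on a fine grid and $F$ is available only through a routine that evaluates it. The MR/OPT strategy [6] minimizes $F$ over nested affine spaces generated by linear prediction operators. For suitable convex $F$, smooth data and interpolation of degree $n$, its sub-optimal solution on a grid of spacing $h$ has maximum-norm error $O(h^{n+1})$, with a constant that may depend on $F$ and $N$ [6, Corollary 1]. Efficiency is measured in [6] by the number of evaluations of $F$. That paper ends by proposing nonlinear reconstructions for solutions that have discontinuities or features such as monotonicity.

There is much to gain in principle. A fixed linear space needs dimension of order $\epsilon^{-2}$ to approximate all steps within $\epsilon$ in $L^2$. A piecewise smooth function, however, can be described to that accuracy by $O(\epsilon^{-1/s})$ parameters. The question is whether these parameters can be found from as few values of $F$.

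We answer it for objectives with $I\preceq\nabla^2F\preceq\kappa I$ in the discrete $L^2$ inner product. For fixed $\kappa>1$, small $\epsilon$ and $N\ge\epsilon^{-2}$, the optimal worst-case number of evaluations has the following order (Theorem 4).

| Class of minimizers in 1D | Deterministic | Randomized |
|---|---|---|
| Smoothness $s$, at most one jump | $\epsilon^{-1/s}$ | $\epsilon^{-1/s}$ |
| Smoothness $s$, at most $p$ jumps, $p\ge2$ fixed | $\epsilon^{-2}$ | $\epsilon^{-1/s}$ |
| Monotone and bounded | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| Bounded variation | $\epsilon^{-2}$ | $\epsilon^{-1}$ |

The deterministic lower bounds cover every choice of prediction operator, optimizer and stopping rule. The bound $\epsilon^{-2}$ already holds when $F$ is quadratic and its minimizer is the indicator of an interval. For such minimizers, three evaluations suffice if $\kappa=1$, and $O(\log^2(1/\epsilon))$ randomized evaluations suffice for any fixed $\kappa$.

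The table is derived from two general results, Theorems 1 and 2, in which the minimizer may range over any compact set. Throughout, we count evaluations only and do not bound arithmetic work.

### 1.1 Related Work

Lower bounds for convex minimization from exact values have advanced recently. Kerger [12] treats nonsmooth objectives, and Wu et al. [18] treat deterministic algorithms for smooth strongly convex ones. The closest work is that of Dorn et al. [7]. For minimizers in a Euclidean ball and suitable ranges of accuracy, they prove randomized lower bounds of order $N\min\{N,\sqrt\kappa\}$ and, for fixed $\kappa>1$, $N\log(1/\epsilon)$. They also obtain bounds for other convex sets from Euclidean balls contained in their linear images. Since these bounds hold for randomized algorithms, they cannot separate the two columns of the table. Our lower bounds also apply to non-convex classes with very few parameters.

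Randomized derivative-free methods that exploit sparsity or $\ell^1$ geometry appear in [3, 15, 17]. Nonlinear reconstruction of piecewise smooth functions from their own samples is analyzed in [1]. In problem (1), samples of the solution are not available.

Several of our ideas have precedents. Theorem 1 is modelled on the extended teaching dimension of exact learning [8], and its critical angle is that of the Kantorovich–Wielandt inequalities [10, §7.4]. Cohen, Dahmen and DeVore [4] separate deterministic from random measurements for $\ell^2$ instance optimality, using a trace argument that we also use. Theorem 2 combines local entropy [14], exponential weights [13] and one-bit gradient information [3]. Its lower bound uses Fano's inequality, which is standard for noisy oracles (compare [11]), and perturbations supported in a ball, as in [7].

Section 2 fixes the model. Section 3 contains the general bounds, and Section 4 applies them. Section 5 gives conclusions, and two standard lemmas are proved in the Appendix.

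## 2 The Black-Box Framework

Give $\mathbb R^N$ any inner product, with norm $\|\cdot\|$. Gradients, Hessians and standard Gaussian vectors refer to it. We write $B(z,r)$ for a closed ball and $\Pi_S$ for the orthogonal projection onto a subspace $S$. For $\kappa\ge1$, put

$$\mathcal F_\kappa=\{F\in C^2(\mathbb R^N): I\preceq\nabla^2F\preceq\kappa I\},\qquad q=\frac{\kappa-1}{\kappa+1}.$$

Let $F\in\mathcal F_\kappa$ have minimizer $u$, and let $e=z-u$ and $g=\nabla F(z)$. Then $g=He$ for an averaged Hessian $H$ with $I\preceq H\preceq\kappa I$. Hence

$$\Big\|\frac{2g}{\kappa+1}-e\Big\|\le q\|e\|,\qquad \|g\|\ge\|e\|,\qquad \langle g,e\rangle\ge\frac{\|g\|\,\|e\|}{\sqrt\kappa}. \tag{2}$$

Prior knowledge of the solution is a nonempty compact set $K\subset\mathbb R^N$. An algorithm knows $K$, $\kappa$ and $\epsilon$. It chooses evaluation points adaptively anywhere in $\mathbb R^N$, receives exact values, and returns a point $\hat z$. Its budget must be respected for every sequence of answers. Randomized algorithms are assumed measurable.

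**Definition 1.** $Q^{\det}(K,\epsilon)$ is the least budget of a deterministic algorithm that guarantees $\|\hat z-z_{\min}\|\le\epsilon$ for every $F\in\mathcal F_\kappa$ with $z_{\min}\in K$. The number $Q^{\rm ran}(K,\epsilon)$ is defined likewise for randomized algorithms, with success probability at least $2/3$ for each such $F$.

We fix $D\ge\operatorname{diam}K$, assume $0<\epsilon<D$, and write

$$r_j=2^{-j}D,\qquad \nu=\lceil\log_2(D/\epsilon)\rceil .$$

### 2.1 Classes of solutions on a grid

In the one-dimensional applications the grid is $x_i=i/(N-1)$, $0\le i<N$, and $\|z\|^2=N^{-1}\sum_i z_i^2$. A *block* $I$ is a set of consecutive grid points. Its measure $|I|$ is its cardinality divided by $N$, so that $\operatorname{diam}I\le|I|$. We consider the following classes, for all of which we take $D=2$.

- $\mathcal I$ consists of $0$ and the indicators $1_I$ of blocks.
- $\mathcal M$ consists of the nondecreasing vectors with entries in $[0,1]$.
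- $\mathcal B$ consists of the vectors with $\|z\|_\infty\le1$ and $\sum_i|z_{i+1}-z_i|\le2$.
- $\mathcal S^s_p$, for integers $s\ge1$ and $p\ge0$, consists of the vectors for which the grid splits into at most $p+1$ blocks, on each of which $z$ samples some $f\in W^{s,\infty}(0,1)$ with $\max_{0\le j\le s}\|f^{(j)}\|_\infty\le1$.
- $\mathcal S^s_p(\Delta)$ is defined in the same way, with every block except the first and last required to have measure at least $\Delta$.

Note that $\mathcal S^s_1=\mathcal S_1^s(1)$, $\mathcal M\subset\mathcal B$ and $\mathcal I\subset\mathcal B\cap\mathcal S_2^s$.

*Remark.* With zero initial guess and $n=1$, the sub-optimal solution $z^{L,k+1}$ of [6] minimizes $F$ over the space $\Xi_k$ of piecewise linear vectors on a grid of spacing $h_k$. For $u=z_{\min}\in\mathcal B$, the interpolation error on a cell is at most the variation of $u$ there. Since $\frac12\|z-u\|^2\le F(z)-F(u)\le\frac\kappa2\|z-u\|^2$, we obtain

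$$\|z^{L,k+1}-u\|\le\sqrt\kappa\,\operatorname{dist}(u,\Xi_k)\le2\sqrt{\kappa h_k}. \tag{3}$$

Thus linear MR/OPT reaches accuracy $\epsilon$ with $O(\min\{N,\kappa\epsilon^{-2}\})$ unknowns.

## 3 Bounds for an arbitrary class of solutions

### 3.1 Deterministic algorithms

Values of $F$ on an affine space $z+S$ cannot rule out a minimizer $u$ when the angle between $u-z$ and $S$ is large enough. The following lemma makes this precise.

**Lemma 1.** *Let $\alpha=2\kappa/(\kappa+1)$. If $\|\Pi_S(u-z)\|\le q\|u-z\|$, there is a quadratic $F\in\mathcal F_\kappa$ with minimizer $u$ such that $F(x)=\frac\alpha2\|x-z\|^2$ for all $x\in z+S$.*

*Proof.* Write $u-z=a+b$ with $a\in S$ and $b\perp S$. If $a=0$, put $H=\alpha I$. Otherwise $b\neq0$, and $t=\|a\|/\|b\|$ satisfies

$$1+t^2\le\frac1{1-q^2}=\frac{\kappa}{\alpha^2}.$$

Let $H=\alpha I$ on $\{a,b\}^\perp$. On the remaining plane, in the basis $a/\|a\|,\ b/\|b\|$, let

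$$H=\begin{pmatrix}\alpha&-\alpha t\\-\alpha t&\kappa+1-\alpha\end{pmatrix}.$$

This matrix has trace $\kappa+1$ and determinant $2\kappa-\alpha^2(1+t^2)\ge\kappa$. Its eigenvalues therefore lie in $[1,\kappa]$.

In both cases $H(u-z)$ is a multiple of $b$, and $\langle Hy,y\rangle=\alpha\|y\|^2$ for $y\in S$. Hence

$$F(x)=\tfrac12\langle H(x-z),x-z\rangle-\langle H(u-z),x-z\rangle$$

has the required properties. ∎

**Definition 2 (Angular width).** For $0\le c<1$, the *blind set* of $S$ at $z$ is

$$K(z,S,c)=\{u\in K:\ \|\Pi_S(u-z)\|\le c\|u-z\|\}.$$

The *angular width* $A(K,\rho,c)$ is the least $m$ with the following property. For every $z\in\mathbb R^N$, some subspace $S$ of dimension at most $m$ has $K(z,S,c)$ contained in a ball of radius $\rho$.

**Theorem 1.** *Let $q<c<1$ and $\theta=\sqrt{1-c^2}$. Then*

$$A(K,\epsilon,q)\ \le\ Q^{\det}(K,\epsilon)\ \le\ \Big\lceil\frac3{c^2-q^2}\Big\rceil\sum_{j=1}^\nu\big(A(K,\theta r_j,c)+2\big).$$

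*The lower bound holds even if $F$ is known to be quadratic.*

*Proof.* Take a successful algorithm with budget $Q$ and any $z\in\mathbb R^N$. Answer each query $x_t$ by $\frac\alpha2\|x_t-z\|^2$, and let $S$ be the span of the vectors $x_t-z$. By Lemma 1, each $u\in K(z,S,q)$ minimizes an admissible quadratic that gives these same answers. Thus $K(z,S,q)\subset B(\hat z,\epsilon)$. Since $\dim S\le Q$, the lower bound follows.

For the upper bound, put $\gamma=c^2-q^2$ and $u=z_{\min}$. Start at any point of $K$. Stage $j$ will reduce the error bound from $2r_j$ to $r_j$.

Suppose that the current point $z$ has error $e=z-u$ with $\|e\|\le r$, where $r\ge r_j$. Choose $S$ of dimension at most $A(K,\theta r_j,c)$ and a point $y$ with $K(z,S,c)\subset B(y,\theta r_j)$. Put $S'=S+\mathbb R(y-z)$. If $u$ is in the blind set, then $\operatorname{dist}(e,S')\le\|y-u\|\le\theta r_j$. Otherwise $\operatorname{dist}(e,S')\le\theta\|e\|$. In either case the distance is at most $\theta r$.

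With $g=\nabla F(z)$, the step $z'=z-\frac2{\kappa+1}\Pi_{S'}g$ gives

$$z'-u=(I-\Pi_{S'})e+\Pi_{S'}\Big(e-\frac{2g}{\kappa+1}\Big).$$

The two terms are orthogonal, so (2) yields

$$\|z'-u\|^2\le(\theta^2+q^2)r^2=(1-\gamma)r^2 .$$

Forward differences of step $\tau$ along an orthonormal basis of $S'$ use $\dim S'+1$ values. They give $\Pi_{S'}g$ with error at most $\kappa\tau\sqrt N/2$, which we make smaller than $\gamma r_j/4$. The computed step then has error at most $(1-\gamma/4)r$.

After $t$ steps the error is therefore at most $\max\{r_j,\,2r_j(1-\gamma/4)^t\}$. Since $e^{-3/4}<1/2$, the stage is complete after $\lceil3/\gamma\rceil$ steps. Finally, $r_\nu\le\epsilon$. ∎

The cosine $c$ may be arbitrarily close to $q$, so the two bounds have the same critical angle. The algorithm is an adaptive relative of MR/OPT, in which the auxiliary space depends on the current iterate. In applications it suffices to construct spaces at points of $K$.

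**Corollary 1.** *Let $\theta=\sqrt\kappa/(\kappa+1)$. Suppose that for each $u_0\in K$ and $0<\delta\le D/16$ there is a subspace $S$ of dimension at most $m(\delta)$ such that*

$$\operatorname{dist}(u-u_0,S)\le\frac\theta4\|u-u_0\|+\delta\qquad\text{for all }u\in K. \tag{4}$$

*Then*

$$Q^{\det}(K,\epsilon)\le5\kappa\sum_{j=1}^\nu\big(m(\theta^2r_j/2)+3\big).$$

*Proof.* Put $c=\sqrt{1-\theta^2}$. Then $c^2-q^2=3\theta^2$, $\theta\le1/2$ and $\lceil\theta^{-2}\rceil\le5\kappa$.

Given $z$, let $u_0$ be a nearest point of $K$, so that $\|u-u_0\|\le2\|u-z\|$ for $u\in K$. Put $S'=S+\mathbb R(u_0-z)$. Every $u\in K(z,S',c)$ satisfies

$$\theta\|u-z\|\le\operatorname{dist}(u-z,S')\le\frac\theta2\|u-z\|+\delta .$$

Hence $A(K,2\delta/\theta,c)\le m(\delta)+1$. Apply Theorem 1 with $\delta=\theta^2r_j/2$. ∎

### 3.2 Randomized algorithms

For $w\in\mathbb R^N$, define

$$G_w(x)=\frac{\kappa+1}2\Big(\frac12\|x\|^2-\langle w,x\rangle\Big).$$

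This function belongs to $\mathcal F_\kappa$ and has minimizer $w$. Each of its values amounts to one linear measurement of $w$. When $\kappa>1$, its minimizer can be moved by a local modification.

**Lemma 2.** *There is an absolute constant $c_1\in(0,1)$ with the following property. If $\|u-w\|\le c_1q\rho$, then some $F_{w,u}\in\mathcal F_\kappa$ has minimizer $u$ and equals $G_w$ outside $B(u,\rho)$.*

*Proof.* Fix a smooth $\chi$ on $[0,\infty)$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Put

$$\psi(x)=\langle w-u,x-u\rangle\,\chi\big(\|x-u\|^2/\rho^2\big).$$

Then $\nabla\psi(u)=w-u$ and

$$\|\nabla^2\psi\|\le(6\|\chi'\|_\infty+4\|\chi''\|_\infty)\,\|w-u\|/\rho .$$

The last quantity is at most $q$ if $c_1$ is small. Take $F_{w,u}=G_w+\frac{\kappa+1}2\psi$. ∎

**Definition 3 (Local entropy).** Let $\eta=1/(20\sqrt\kappa)$. We write $\mathcal E(K,r)$ for the logarithm of the largest cardinality of a subset of $K$ that lies in a ball of radius $2r$ and has mutual distances greater than $\eta r$.

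**Theorem 2.** *There is an absolute constant $C$ such that*

$$Q^{\rm ran}(K,\epsilon)\le C\kappa\sum_{j=0}^{\nu-1}\big(\mathcal E(K,r_j)+\log(6\nu)\big). \tag{5}$$

*The algorithm uses only comparisons of function values. Conversely, if $\kappa>1$ and $r\ge40\sqrt\kappa\,\epsilon$, then*

$$Q^{\rm ran}(K,\epsilon)\ge\frac{\mathcal E(K,r)-2}{\log(C\kappa N/q^2)}. \tag{6}$$

*Proof of (5).* Let $u=z_{\min}$. It suffices to describe a stage which, given $z$ with $\|z-u\|\le r$, returns a point within $r/2$ of $u$ with failure probability at most $1/(3\nu)$. Replacing $F$ by $r^{-2}F(r\,\cdot)$, we assume $r=1$.

Fix a maximal subset of $K$ with mutual distances greater than $\eta$, and let $V$ be its intersection with $B(z,2)$. Then $\log\#V\le\mathcal E(K,1)$, and some $v_*\in V$ has $\|v_*-u\|\le\eta$. (If an earlier failure makes $V$ empty, the algorithm stops.)

Let $C_0=\frac12\mathbb E[a^2e^{|a|}]$ for $a\sim N(0,16)$, and put

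$$\lambda=\frac\eta{2C_0}\le1,\qquad T=\Big\lceil\frac{\mathcal E(K,1)+2\log(6\nu)}{\lambda\eta}\Big\rceil .$$

Begin with weights $w_1(v)=1$ on $V$. For $t=1,\dots,T$, proceed as follows.

1. Set $Z_t=\sum_vw_t(v)$ and $x_t=Z_t^{-1}\sum_vw_t(v)\,v$.
2. Draw a standard Gaussian vector $\xi_t$. Set $\sigma_t=1$ if $F(x_t+\tau\xi_t)\ge F(x_t)$, and $\sigma_t=-1$ otherwise.
3. Set $a_t(v)=\sigma_t\langle\xi_t,x_t-v\rangle$ and $w_{t+1}(v)=w_t(v)e^{\lambda a_t(v)}$.

Return $\bar x=T^{-1}\sum_tx_t$. The step $\tau>0$ is chosen below.

Write $\mathbb E_t$ for expectation given the past, and put $\mu_t=\mathbb E_ta_t(v_*)$. We have $\sum_vw_t(v)a_t(v)=0$ and $\|x_t-v\|\le4$. The inequality $e^y\le1+y+\frac12y^2e^{|y|}$ therefore gives

$$\mathbb E_tZ_{t+1}\le e^{C_0\lambda^2}Z_t,\qquad \mathbb E_te^{-\lambda a_t(v_*)}\le e^{-\lambda\mu_t+C_0\lambda^2}.$$

Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-1/(3\nu)$, both of the following hold:

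$$\lambda\sum_ta_t(v_*)\le\log Z_{T+1}\le\log\#V+C_0\lambda^2T+\log(6\nu),$$

$$\lambda\sum_t\mu_t\le\lambda\sum_ta_t(v_*)+C_0\lambda^2T+\log(6\nu).$$

On this event, $T^{-1}\sum_t\mu_t\le2\eta$.

We claim that, for small $\tau$,

$$\mu_t\ge\frac{\|x_t-u\|}{2\sqrt\kappa}-3\eta. \tag{7}$$

Put $e_t=x_t-u$ and $g=\nabla F(x_t)$, and note that $\|e_t\|\le3$. If $\|e_t\|\le\eta$, then $\mu_t\ge-\|x_t-v_*\|\ge-2\eta$, which implies (7).

Otherwise $\|g\|\ge\eta$. The sign $\sigma_t$ can differ from that of $\langle g,\xi_t\rangle$ only if $|\langle g,\xi_t\rangle|\le\kappa\tau\|\xi_t\|^2/2$. By rotational invariance, the probability of this event tends to zero with $\tau$, uniformly in $\|g\|\ge\eta$. Choose $\tau$ to make it at most $(\eta/6)^2$. The Cauchy–Schwarz inequality and (2) give

$$\mathbb E_t\,\sigma_t\langle\xi_t,e_t\rangle\ge\sqrt{\frac2\pi}\,\frac{\langle g,e_t\rangle}{\|g\|}-\eta\ge\frac{\|e_t\|}{2\sqrt\kappa}-\eta .$$

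Replacing $u$ by $v_*$ loses at most another $\eta$. This proves (7).

Averaging (7) yields $\|\bar x-u\|\le10\sqrt\kappa\,\eta=1/2$. The stage uses $2T$ values, and (5) follows.

*Proof of (6).* Let $U$ be uniform on a set of $M$ points realizing $\mathcal E(K,r)=\log M$. Put

$$\rho=\frac{\eta r}2\ge\epsilon,\qquad \sigma=\frac{c_1q\rho}{10\sqrt N},\qquad W=U+\sigma\xi,$$

where $\xi$ is an independent standard Gaussian vector. By Markov's inequality, $\|W-U\|\le c_1q\rho$ with probability at least $0.99$.

Run a successful algorithm with budget $Q$ on $G_W$. On the above event, this run agrees with the run on $F_{W,U}$ until a query enters $B(U,\rho)$. Hence, with probability greater than $1/2$, one of its queries or its output lies in $B(U,\rho)$. Fix a seed for which this remains true.

The $M$ balls of radius $\rho$ are disjoint. So the answers $Y$ determine a list of at most $Q+1$ candidates that contains $U$ with probability at least $1/2$. Fano's inequality for lists bounds the mutual information from below:

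$$I(U;Y)\ge\frac12\log\frac M{Q+1}-\log2 .$$

By Gram–Schmidt, the answers are equivalent to at most $Q$ numbers $\langle W,y_t\rangle$, where the $y_t$ are orthonormal and each is determined by the earlier answers. Given $U$ and the past, such a number is Gaussian with variance $\sigma^2$. Given only the past, its variance is at most $\sigma^2+4r^2$. The chain rule and the maximal entropy of the Gaussian law give

$$I(U;Y)\le\frac Q2\log\Big(1+\frac{4r^2}{\sigma^2}\Big).$$

Now $r^2/\sigma^2$ is an absolute multiple of $\kappa N/q^2$, and $\log(Q+1)\le Q$. This proves (6). ∎

In summary, a deterministic algorithm must make a small enough angle with all competing candidates at once. A randomized algorithm pays only for the logarithm of their number. The next section shows how different these requirements can be.

## 4 Applications to solutions on a grid

Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the meaning of "small $\epsilon$", depend only on $\kappa$, $s$ and $p$. We repeatedly use the trace bound

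$$\sum_i\frac{\|\Pi_Sb_i\|^2}{\|b_i\|^2}\le\dim S\qquad\text{for nonzero orthogonal vectors }b_i. \tag{8}$$

### 4.1 Indicators of intervals

**Theorem 3.** *There are absolute constants $c_2,C>0$ such that, for $\kappa>1$, $0<\epsilon\le1/6$ and $N\ge\epsilon^{-2}$,*

$$Q^{\det}(\mathcal I,\epsilon)\ge c_2\,q^2\min\{N,\kappa\epsilon^{-2}\},\qquad Q^{\rm ran}(\mathcal I,\epsilon)\le C\kappa\log\frac1\epsilon\,\log\frac\kappa\epsilon .$$

*The lower bound holds for quadratic objectives. For $\kappa=1$, three values determine the minimizer exactly.*

*Proof.* We use Theorem 1 at $z=0$. The blind set always contains $0$, so it suffices to find in it a vector of norm greater than $2\epsilon$. Put $\ell=\lceil5\epsilon^2N\rceil$, so that $\ell\le6\epsilon^2N\le N/6$. Indicators of at least $\ell$ points have the required norm.

Take $\lfloor N/\ell\rfloor$ disjoint blocks of $\ell$ points. If $\dim S\le q^2\lfloor N/\ell\rfloor$, then (8) puts one of their indicators in the blind set. Therefore

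$$Q^{\det}(\mathcal I,\epsilon)\ge q^2\lfloor N/\ell\rfloor\ge\frac{q^2}{12\epsilon^2}. \tag{9}$$

This suffices for $\kappa<64$.

For $\kappa\ge64$, put $b=\lceil64\ell/\kappa\rceil\le\ell$, and suppose $\dim S\le\frac12\lfloor N/b\rfloor$. By (8), some block $J$ of $b$ points satisfies $\operatorname{dist}(1_J,S)^2\ge b/(2N)$. Choose a block $I$ of $\ell$ points adjacent to $J$. Since $1_J=1_{I\cup J}-1_I$, one vector $u\in\{1_I,1_{I\cup J}\}$ satisfies

$$\operatorname{dist}(u,S)^2\ge\frac b{8N}\ge\frac{8\ell}{\kappa N}\ge\frac4\kappa\|u\|^2\ge(1-q^2)\|u\|^2 .$$

It therefore lies in the blind set, and

$$Q^{\det}(\mathcal I,\epsilon)\ge\frac12\Big\lfloor\frac Nb\Big\rfloor\ge\frac18\min\Big\{N,\frac\kappa{384\epsilon^2}\Big\}.$$

For the randomized bound, rounding the two ends of a block gives a $\delta$-cover of $\mathcal I$ with at most $C\delta^{-4}$ elements, for $\delta\le1$. Hence $\mathcal E(\mathcal I,r_j)\le C\log(\kappa/\epsilon)$ for $j<\nu$, and (5) applies.

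If $\kappa=1$, then $F(x)-F(0)=\frac12\|x\|^2-\langle z_{\min},x\rangle$. Evaluating at $0$, at $(1,\dots,1)$ and at $(0,1,\dots,N-1)$ gives the length and centre of the block. ∎

Compare this with (3). Uniformly in $\kappa\ge2$, every deterministic method needs at least a fixed fraction as many evaluations as linear MR/OPT needs unknowns. This holds although the solution has only two parameters.

### 4.2 Piecewise smooth, monotone and bounded variation solutions

We first construct the spaces required by Corollary 1. For any $\lambda>0$, a block of measure $\mu$ can be cut into at most $1+2\mu/\lambda$ blocks, each a singleton or of measure at most $\lambda$. We call this *cutting at scale $\lambda$*.

**Proposition 1.** *For every $N\ge2$, condition (4) holds with*

1. *$m(\delta)\lesssim\delta^{-2}$ for $\mathcal B$ and $\mathcal S^s_p$;*
2. *$m(\delta)\lesssim\delta^{-1/s}+\Delta^{-1}$ for $\mathcal S^s_p(\Delta)$, where $0<\Delta\le1$;*
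3. *$m(\delta)\lesssim\delta^{-1}$ for $\mathcal M$.*

*Proof.* Write $v=u-u_0$. It is enough to obtain (4) with $O(\delta)$ in place of $\delta$.

(1) Cut the grid at scale $\delta^2$, and let $S$ consist of the piecewise constant vectors. Then $\operatorname{dist}(v,S)$ is at most $\delta$ times the variation of $v$, which is bounded.

(2) Fix a partition of the grid associated with $u_0$, and put $h=\min\{\Delta,\delta^{1/s}\}$. If $x$ is the $i$-th of the $k$ points of a block $B$ of this partition, set

$$d_0(x)=\frac{\min\{i,k+1-i\}}N,\qquad d(x)=\min\{h,d_0(x)\}.$$

Discard the points with $d_0\le\delta^2$. They have total measure at most $2(p+1)\delta^2$.

Let $\zeta\in(0,1)$ be a constant to be chosen. In what remains of each $B$, cut the block $\{d_0>h\}$ at scale $\zeta h$. For $j\ge0$, the layer $\{2^{-j-1}h<d_0\le2^{-j}h\}$ is a union of at most two blocks of measure at most $2^{-j}h$. Cut these at scale $\zeta2^{-j-1}h$. Only $O(\log(1/\delta))$ layers remain after discarding.

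We obtain $O(\zeta^{-1}(h^{-1}+\log(1/\delta)))$ cells $I$. Each is a singleton or satisfies $|I|\le\zeta\min_Id$. Let $S$ consist of the vectors that vanish at discarded points and are polynomials of degree less than $s$ on each cell.

Now fix $u$ and an associated partition. The discarded points contribute $O(\delta^2)$ to $\operatorname{dist}(v,S)^2$. By Taylor's formula, so do all the cells that lie within a single block of $u$.

There are at most $p$ other cells, and none is a singleton. On these we approximate $v$ by zero. Let $x$ belong to such a cell $I\subset B$, and let $B'$ be the block of $u$ containing $x$. If $B'$ contains an endpoint of $B$, then $|B\cap B'|\ge d_0(x)$. Otherwise $B'\subset B$ is neither the first nor the last block of $u$, so $|B'|\ge\Delta$. In both cases $|B\cap B'|\ge d(x)$.

Since $d(x)\ge1/N$, there is a block $T$ with $x\in T\subset B\cap B'$ and $d(x)\le|T|\le2d(x)$. Lemma 4 in the Appendix gives

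$$|v(x)|^2\lesssim\frac{\|v\|^2}{d(x)}+\delta^2 .$$

Summing over $I$ gives $\|v1_I\|^2\lesssim\zeta\|v\|^2+\delta^2$. Altogether,

$$\operatorname{dist}(v,S)^2\lesssim\zeta\|v\|^2+\delta^2,$$

with a constant independent of $\zeta$. Choose $\zeta$ small enough.

(3) Identify $z$ with the function equal to $z_i$ on $[i/N,(i+1)/N)$. This embeds $\mathbb R^N$ isometrically in $L^2(0,1)$. Extend elements of $\mathcal M$ by $0$ on the left and by $1$ on the right, so that $v$ vanishes outside $[0,1)$.

We use an adaptive partition of Birman–Solomyak type [2]. For a dyadic interval $I$, let $\omega(I)$ be the oscillation of $u_0$ on the concentric interval $3I$. Starting from $[0,1)$, bisect every interval with $|I|\,\omega(I)^2>\delta^3$. The process stops because $\omega\le1$.

At level $j$ the numbers $\omega(I)$ sum to at most $3$. So at most $\min\{2^j,\,3\cdot2^{-j/2}\delta^{-3/2}\}$ intervals are bisected at that level. The final partition therefore has $O(\delta^{-1})$ intervals, and

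$$\sum_I|I|\,\omega(I)^2\lesssim\delta^2 .$$

Divide each final interval into $k$ equal parts, and let $S_0$ be the corresponding space of piecewise constant functions. Since $u$ is monotone,

$$\operatorname{dist}(u,S_0)^2\le\frac1k\sum_I|I|\operatorname{osc}(u,I)^2 .$$

Moreover, $\operatorname{osc}(u,I)$ is at most the difference of the averages of $u$ over the right and left thirds of $3I$. If $v^*$ is the uncentred Hardy–Littlewood maximal function of $v$, it follows that

$$\operatorname{osc}(u,I)\le\omega(I)+\frac1{|I|}\int_{3I}|v|\le\omega(I)+3v^*(x),\qquad x\in I .$$

The $L^2$ maximal inequality gives $\operatorname{dist}(u,S_0)^2\lesssim k^{-1}(\delta^2+\|v\|^2)$. Choose $k$ to be a large constant. Let $S$ be spanned by $u_0$ and the orthogonal projection of $S_0$ onto $\mathbb R^N$. Then $\operatorname{dist}(v,S)\le\operatorname{dist}(u,S_0)$, which proves (4). ∎

For the randomized lower bounds we need a random smooth solution. Fix $\phi\in C^\infty(\mathbb R)$ supported in $[0,1]$, with $0\le\phi\le1$ and $\phi=1$ on $[1/4,3/4]$. Put $\beta^{-1}=4\max_{0\le j\le s}\|\phi^{(j)}\|_\infty$. For $1\le m\le N/4$, let $W$ sample the function

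$$\frac{1+x}4+\beta m^{-s}\sum_{i=1}^mt_i\,\phi(mx-i+1), \tag{10}$$

where $t$ is uniform on $[-1,1]^m$. This function is nonnegative and nondecreasing, and its derivatives of orders $0,\dots,s$ are bounded by $3/4$. Thus $W\in\mathcal S_0^s\cap\mathcal M$.

The sampled bumps are orthogonal, and each takes the value $\beta m^{-s}$ at no fewer than $N/(8m)$ points. By Lemma 3 in the Appendix, every point $X$ computed from at most $m/2$ values of $G_W$ satisfies

$$\mathbb P(\|X-W\|\le\rho_m)\le2^{-m},\qquad \rho_m=\frac{\beta m^{-s}}{144\sqrt8}. \tag{11}$$

**Theorem 4.** *Fix $\kappa>1$, $s\ge1$ and $p\ge2$. For small $\epsilon$ and all $N\ge\epsilon^{-2}$, the complexities have the following exact orders.*

| $K$ | $Q^{\det}(K,\epsilon)$ | $Q^{\rm ran}(K,\epsilon)$ |
|---|---|---|
| $\mathcal S_0^s,\ \mathcal S_1^s$ | $\epsilon^{-1/s}$ | $\epsilon^{-1/s}$ |
| $\mathcal S_p^s$ | $\epsilon^{-2}$ | $\epsilon^{-1/s}$ |
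| $\mathcal M$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| $\mathcal B$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ |

*Moreover, for $\epsilon^2\le\Delta\le1$,*

$$\epsilon^{-1/s}+\Delta^{-1}\ \lesssim\ Q^{\det}(\mathcal S^s_p(\Delta),\epsilon)\ \lesssim\ \epsilon^{-1/s}+\Delta^{-1}\log(1/\epsilon). \tag{12}$$

*The upper bounds hold for every $N\ge2$.*

*Proof.* All the deterministic upper bounds follow from Proposition 1 and Corollary 1 by summing over $j$.

For the randomized upper bounds we use two classical estimates [16, Theorems 2.7.1 and 2.7.5]. The unit ball of $W^{s,\infty}(0,1)$ has a $\delta$-cover in the uniform norm of log-cardinality $O(\delta^{-1/s})$. The monotone functions with values in $[0,1]$ have a $\delta$-cover in $L^2(\mu)$ of log-cardinality $O(\delta^{-1})$, uniformly over probability measures $\mu$.

Each element of $\mathcal B$ is a constant in $[-1,1]$ plus twice a difference of elements of $\mathcal M$. For $\mathcal S^s_p$, restricting each break to $O(\delta^{-2})$ positions causes an error $O(\delta)$. Hence, for $r\le2$,

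$$\mathcal E(\mathcal S^s_p,r)\lesssim r^{-1/s},\qquad \mathcal E(\mathcal B,r)\lesssim r^{-1}.$$

The randomized upper bounds follow from (5) and the inclusions between the classes.

Take the largest $m$ with $\rho_m\ge\epsilon$. Then $m\asymp\epsilon^{-1/s}$, and (11) shows that $m/2$ values do not suffice on $\mathcal S_0^s\cap\mathcal M$. This proves all lower bounds of order $\epsilon^{-1/s}$ and, with $s=1$, those of order $\epsilon^{-1}$. The lower bounds of order $\epsilon^{-2}$ follow from Theorem 3.

It remains to obtain the term $\Delta^{-1}$ on the left of (12). We may assume $\Delta\le1/12$. Repeat the proof of (9) with $\ell=\lceil5\Delta N\rceil\le6\Delta N$. The indicators used there belong to $\mathcal S^s_2(\Delta)$ and have norm greater than $2\epsilon$, so $Q^{\det}\ge q^2/(12\Delta)$. ∎

*Remark.* The deterministic rates for $\mathcal S_1^s$ and $\mathcal M$ cannot be achieved by a fixed auxiliary space of comparable dimension. An indicator of a block is the difference of two nondecreasing steps. Applying (8) to blocks of $\lceil9\epsilon^2N\rceil$ points shows that an affine space within $\epsilon$ of all such steps has dimension $\gtrsim\epsilon^{-2}$.

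### 4.3 Images of bounded variation

The separation persists in two dimensions. Identify $\mathbb R^N$, $N=4^L$, with the functions on the unit square that are constant on dyadic squares of side $2^{-L}$, and use the $L^2$ norm. Let $\mathcal B_2$ consist of those with $\|z\|_\infty\le1$ and total variation at most $4$.

**Theorem 5.** *Fix $\kappa>1$. For small $\epsilon$ and $2^L\ge\epsilon^{-2}$,*

$$Q^{\det}(\mathcal B_2,\epsilon)\asymp\epsilon^{-4},\qquad \epsilon^{-2}\lesssim Q^{\rm ran}(\mathcal B_2,\epsilon)\lesssim\epsilon^{-2}\log(1/\epsilon).$$

*Proof.* Averaging $u\in\mathcal B_2$ over dyadic squares of side $h$ has $L^1$ error $O(h)$, by Poincaré's inequality. Since $u$ is bounded, the $L^2$ error is $O(h^{1/2})$. Thus (4) holds with $m(\delta)\lesssim\delta^{-4}$, which gives the deterministic upper bound.

For the lower bound, let $m$ be the largest power of two with $m\le\epsilon^{-2}/5$. Divide the domain into $m^2$ equal squares. Choose one row of squares uniformly at random. Let $u$ take independent random signs on its squares and vanish elsewhere. Then $u\in\mathcal B_2$ and $\|u\|^2=1/m>4\epsilon^2$. By (8),

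$$\mathbb E\|\Pi_Su\|^2\le\frac{\dim S}{m^2}\,\|u\|^2 .$$

If $\dim S\le q^2m^2$, the blind set at $0$ contains both $0$ and some such $u$. Theorem 1 gives $Q^{\det}\ge q^2m^2$.

By [5], a function on the square has a $k$-term Haar approximation with $L^2$ error at most $Ck^{-1/2}$ times its total variation. Combining this with the averaging estimate, each $u\in\mathcal B_2$ is within $O(\delta)$ of a combination of $O(\delta^{-2})$ among the first $O(\delta^{-4})$ Haar functions. Counting supports and quantizing coefficients gives $\mathcal E(\mathcal B_2,r)\lesssim r^{-2}\log(4/r)$ for $r\le2$. Now apply (5).

Finally, let $m$ be the largest power of two with $m\le1/(144\epsilon)$. Apply Lemma 3 with $w_0=0$ to the $m^2$ indicators of squares of side $1/m$, each divided by $m$. The resulting cube lies in $\mathcal B_2$, and $Q^{\rm ran}\ge m^2/2$ follows. ∎

### 4.4 Smooth solutions in the maximum norm

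The estimate $O(h^{n+1})$ of [6] suggests a cost of order $\epsilon^{-1/s}$, with $s=n+1$, for maximum-norm accuracy $\epsilon$. No algorithm achieves this uniformly in $N$. Write $Q_\infty^{\det}$ and $Q_\infty^{\rm ran}$ for the complexities with success criterion $\|\hat z-z_{\min}\|_\infty\le\epsilon$. The class $\mathcal F_\kappa$ is still defined by the discrete $L^2$ inner product.

**Theorem 6.** *Fix $\kappa>1$ and $s\ge1$. For small $\epsilon$ and $N\ge\epsilon^{-2}$,*

$$Q_\infty^{\det}(\mathcal S^s_0,\epsilon)\asymp Q_\infty^{\rm ran}(\mathcal S^s_0,\epsilon)\asymp\epsilon^{-\frac1s-\frac1{2s^2}} .$$

*Proof.* By Theorem 4, $O(\delta^{-1/s})$ values give a point within $\delta$ of $z_{\min}$ in $L^2$. A point $\hat z\in\mathcal S_0^s$ nearest to it is within $2\delta$ of $z_{\min}$. For $1/N\le\lambda\le1$, Lemma 4 on blocks of $\lceil\lambda N\rceil$ points gives

$$\|\hat z-z_{\min}\|_\infty\lesssim\delta\lambda^{-1/2}+\lambda^s .$$

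Take $\lambda$ to be a small multiple of $\epsilon^{1/s}$, and $\delta=\lambda^{s+1/2}$. This proves the upper bound.

For the lower bound, define $\lambda$ by $\beta\lambda^s=3\epsilon$, and let $b$ sample $3\epsilon\,\phi(1/2+x/\lambda)$. For small $\epsilon$,

$$\|b\|_\infty=3\epsilon,\qquad\|b\|\le3\epsilon\sqrt\lambda .$$

Let $m$ be the largest integer with $3\epsilon\sqrt\lambda\le c_1q\rho_m/2$. Then $m\asymp\epsilon^{-1/s-1/(2s^2)}$, and $m\le N/4$ for small $\epsilon$.

With $W$ as in (10), both $W$ and $W+b$ belong to $\mathcal S_0^s$. Lemma 2, with radius $\rho_m/2$, gives a function $F_{W,W+b}$ that equals $G_W$ outside $B(W,\rho_m)$.

Consider an algorithm with budget at most $m/2$, run on $G_W$. By (11), the probability that some query enters this ball is at most $m2^{-m-1}\le1/4$. If no query enters it, the algorithm returns the same point for both objectives, and this point is wrong for at least one. The two average success probabilities therefore sum to at most $5/4<4/3$. ∎

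## 5 Conclusions And Perspectives

For black-box objectives of fixed condition number $\kappa>1$, the value of adaptive spaces depends on what is known about the solution. They give the full nonlinear rate for one jump, for a fixed number of jumps with fixed separation, and for monotone solutions. When jumps may approach each other, or only a bound on the variation is known, no deterministic method improves on the linear order. By (12), such a method must pay for a grid that resolves the smallest admissible gap between jumps. Randomization removes this cost.

Three limitations suggest further work. The quadratics of Lemma 1 generally have dense Hessians, so our lower bounds do not cover objectives known to be sums of local terms. The randomized algorithm stores a net that may be exponentially large, and it would be useful to achieve its evaluation count with little arithmetic. Finally, the orders in Theorems 4–6 are for fixed $\kappa$, and we have not determined their sharp dependence on it.

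## Appendix: Two auxiliary estimates

The first lemma is a form of the Gaussian-measure method for randomized lower bounds [9].

**Lemma 3.** *Let $b_1,\dots,b_m$ be orthogonal vectors of norm at least $a>0$. Let $W=w_0+\sum_it_ib_i$, with $t$ uniform on $[-1,1]^m$. If a randomized algorithm computes $X$ from at most $m/2$ values of $G_W$, then*

$$\mathbb P\big(\|X-W\|\le a\sqrt m/144\big)\le2^{-m}.$$

*Proof.* Fix the seed and put $c_0=1/144$. Let $\hat t$ be the coefficient vector of the orthogonal projection of $X-w_0$ onto the span of the $b_i$. The event in question implies $\sum_i(t_i-\hat t_i)^2\le c_0^2m$.

First let $t$ be standard Gaussian instead. The answers are adaptively chosen affine functionals of $t$. Conditionally on them, the component of $t$ in some subspace of dimension $k\ge m/2$ is still standard Gaussian. A ball has the largest Gaussian measure when it is centred, so the probability is at most

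$$\mathbb P(\chi_k^2\le c_0^2m)\le e^m(1+2c_0^{-2})^{-k/2}\le(e\sqrt{c_0})^m .$$

The uniform density on the cube is at most $(\sqrt{2\pi e}/2)^m$ times the Gaussian density. Since $e\sqrt{2\pi e}/24<1/2$, the result follows. ∎

**Lemma 4.** *Suppose that on a block $T$ the vector $v$ samples a function $f\in W^{s,\infty}(0,1)$ with $\|f^{(s)}\|_\infty\le2$. Then*

$$\max_T|v|\le C_s\big(|T|^{-1/2}\|v1_T\|+|T|^s\big).$$

*Proof.* By Taylor's formula, $v$ is within $2|T|^s$ on $T$ of a polynomial $P$ of degree less than $s$. It suffices to bound $\max_TP^2$ by a constant times the average of $P^2$ over $T$.

Let $T$ have $k$ points. The bound is immediate if $k\le16s^2$. Otherwise let $J$ be the convex hull of $T$. Markov's polynomial inequality shows that $|P|\ge\frac12\max_J|P|$ on a subinterval of $J$ of relative length $1/(4s^2)$. This subinterval contains at least $k/(16s^2)$ grid points, which proves the bound. ∎
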